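# Inverse Covariance Estimation under the Spiked Model with Uncorrelated Entries: Optimal Sample Complexity in Linear Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Gaussian graphical model can be learnt under the spiked covariance model of Honorio and Jaakkola (2013), whose latent and noise entries are sub-Gaussian and uncorrelated but need not be independent. For $N$ variables, $K$ components and $T$ samples, their bound on the excess Kullback-Leibler divergence is at least of order $N^{3/2}\sqrt{\log N/T}$. We prove that, at any fixed confidence level, the minimax rate is

$$\frac{KN}{T}+K\min\Big\{1,\ \frac NT\log^2\frac NK\Big\}$$

once $T\ge CK\log^2(2K)$, and that the minimax loss is infinite for $T\le cK\log^2K$. The upper bound is uniform over the spikes and the noise level. It is attained by a spectral method that takes $\mathcal O(NT^2+T^3\log T)$ time and $\mathcal O(NT)$ space. The squared logarithm does not appear for Gaussian data. We also find the exact order of the loss of the Riccati estimator for $N\gg T$, and show that no choice of its parameter makes it optimal throughout that regime.

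## 1 Introduction

When variables far outnumber samples, an estimator of the precision matrix must exploit structure, and it must do so without forming an $N\times N$ matrix. Honorio and Jaakkola (2013) met the second requirement with the Riccati estimator, which needs one singular value decomposition of the data. Their main statistical result, Theorem 10, bounds its excess Kullback-Leibler divergence under a spiked covariance model. That model is unusually permissive, since it constrains the tails of each entry but allows any dependence that leaves the entries uncorrelated.

In this paper, we keep their model and their loss, and we find the best possible guarantee.

We make four contributions. First, we give an estimator, based on reweighting samples by their leverage, whose loss is $\mathcal O((K+\log\frac1\delta)N/T)$ with probability $1-\delta$ when $T\le N$. This bound has no logarithm of the dimension, no eigengap and no norm of the ground truth. Second, we extend the guarantee to larger sample sizes (Theorem 11). Third, we analyze the Riccati estimator itself, whose best worst-case loss for $N\gg T$ has order $KN/T+T\log(N/T)$ (Theorem 13). Finally, we prove matching lower bounds for all estimators (Corollary 18). They show that dependence among the entries leaves the Gaussian rate unchanged for $T\le N$, but multiplies the sample size needed for a small loss by $\log^2(N/K)$.

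## 2 Background

Table 1 collects our notation.

Table 1: Notation.

| Notation | Description |
|---|---|
| $M\preceq M'$ | $M'-M$ is positive semidefinite |
| $\lambda_i(M)$, $s_i(M)$ | $i$-th largest eigenvalue and singular value |
| $\lVert M\rVert_2$, $\lVert M\rVert_F$ | spectral and Frobenius norms |
| $\lVert M\rVert_{(K)}$ | the norm $(\sum_{i\le K}s_i(M)^2)^{1/2}$ |
| $\phi(t)$ | $t-1-\log t$ |
| $C,c$ | positive constants that depend only on $\kappa$ below, and may change between occurrences |

**Definition 1.** *For $\kappa\ge1$, a* spiked covariance model *generates*

$$x=Ay+\sigma\xi,\qquad A=UD^{1/2},\qquad \sigma^2=\beta/N,$$

*where $U\in\mathbb R^{N\times K}$ has orthonormal columns, $D$ is positive diagonal and $\beta>0$. The vectors $y\in\mathbb R^K$ and $\xi\in\mathbb R^N$ are independent of each other. Both have zero mean and identity covariance, and each of their entries $z$ satisfies $\mathbb Ee^{tz}\le e^{\kappa^2t^2/2}$ for all $t$. We write $\Sigma^*=AA^\top+\sigma^2I$ and $\Omega^*=\Sigma^{*-1}$.*

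The loss of a precision matrix $\Omega\succ0$ is

$$\mathcal E(\Omega,\Sigma^*)=\operatorname{tr}(\Sigma^*\Omega)-\log\det(\Sigma^*\Omega)-N=\sum_i\phi\big(\lambda_i(\Sigma^{*1/2}\Omega\Sigma^{*1/2})\big).\tag{1}$$

This equals $\mathbb E[\mathcal L(\Omega^*,x)-\mathcal L(\Omega,x)]$ for $\mathcal L(\Omega,x)=\log\det\Omega-x^\top\Omega x$. Whenever the divergences are finite, it is twice the excess Kullback-Leibler divergence over the best Gaussian fit to the law of $x$.

Let $S$ be the sample covariance. The *Riccati estimator* maximizes $\log\det\Omega-\operatorname{tr}(S\Omega)-\frac\rho2\|\Omega\|_F^2$; see also (Witten & Tibshirani, 2009; van Wieringen & Peeters, 2016). It is given by

$$\widehat\Omega_\rho^{-1}=S/2+(S^2/4+\rho I)^{1/2}.\tag{2}$$

Theorem 10 in (Honorio & Jaakkola, 2013) states that for a suitable $\rho$, with probability $1-\delta$,

$$\mathcal E(\widehat\Omega_\rho,\Sigma^*)\le40\big(K\sqrt{\|D\|_F}+\sqrt\beta\big)^2\sqrt{\frac{4\log(N+K)+2\log\frac4\delta}{T}}\Big(\tfrac14+\|\Omega^*\|_F+\|\Omega^*\|_F^2\Big).\tag{3}$$

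The explicit dependence on $N$ is logarithmic, but $\|\Omega^*\|_F\ge N\sqrt{N-K}/\beta$ in every model. Hence the right side of eq.(3) is always at least $160N\sqrt{(N-K)\log N/T}$. It also diverges as the spikes grow.

Sharper results are known under stronger distributional assumptions. Donoho et al. (2018) derive asymptotically optimal eigenvalue shrinkage for many losses, including eq.(1), for Gaussian data with fixed spikes and $N$ proportional to $T$. Minimax rates for subspace and spectral-norm losses are given in (Cai et al., 2013; Vu & Lei, 2013; Cai et al., 2015), for Gaussian or jointly sub-Gaussian data. For general vectors, matrix concentration controls the sample covariance up to logarithms (Rudelson, 1999; Tropp, 2012). These logarithms can be removed under moment assumptions on all projections (Srivastava & Vershynin, 2013; Abdalla & Zhivotovskiy, 2022). Definition 1 implies no such assumption, and to our knowledge the minimax rate in this model was not known.

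The closest techniques come from robust statistics. Charikar et al. (2017) use the barrier method of Batson et al. (2012) to find a large subsample with bounded covariance. Steinhardt et al. (2018) use spectral filtering, in the spirit of (Diakonikolas et al., 2016), to compute robust low-rank approximations of slightly inflated rank. Reweighting by leverage scores appears in (Cohen et al., 2015). Sections 4.1 and 4.2 build on these ideas.

## 3 Problem Setup

We observe $T$ independent samples and know $K$ and $\kappa$. Fix $\delta\in(0,\frac18]$ and put

$$m=\lceil\log_2(64/\delta)\rceil,\qquad k=K+m,\qquad \Lambda=\log\frac{N}{K\delta}.$$

Throughout the paper, we make the assumption $K\ll N$ precise as $N\ge8k$. The *minimax loss* $\mathcal R_\delta(N,K,T)$ is the infimum of those $\varepsilon$ for which some estimator, possibly randomized, has $\mathbb P[\mathcal E(\widehat\Omega,\Sigma^*)>\varepsilon]\le\delta$ in every model of Definition 1. Our upper bounds assume

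$$T\ge C_0K\log(2K)\log(2K/\delta)\tag{4}$$

for a sufficiently large $C_0=C_0(\kappa)$. In particular, $T/k$ exceeds any prescribed constant.

To see the difficulty, let $\xi$ be a random row of a Hadamard matrix with a random sign. Its entries are uncorrelated signs, yet some unit projections have fourth moment $N$. With $T=N$, the top eigenvalue of its sample covariance is the maximum load of $N$ balls in $N$ bins, which is unbounded. Pruning a constant fraction of the samples would remove such eigenvalues. But $y$ may have the same form, and then deleting about a $1/K$ fraction of the samples erases a whole component. Thus the rank-resilience condition of Steinhardt et al. (2018) fails at the pruning level we would need. We will instead divide samples by numbers whose mean square is bounded.

We use three standard facts.

**Norms.** If $z\in\mathbb R^p$ has entries as in Definition 1, Jensen's inequality gives $\mathbb E\exp(\|z\|^2/(4\kappa^2p))\le2$. Hence for $j\le3$ and $R\ge0$,

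$$\mathbb E\big[\|z\|^{2j}\,1[\|z\|^2>R]\big]\le Cp^je^{-R/(8\kappa^2p)}.\tag{5}$$

By Bernstein's inequality (Vershynin, 2012), for a fixed orthogonal projector $Q$ and $n\ge m$ independent copies of $z$, with probability $1-\delta/16$,

$$\Big|\frac1n\sum_t\|Qz_t\|^2-\operatorname{tr}Q\Big|\le Cp\sqrt{m/n}.\tag{6}$$

**Matrix concentration** (Tropp, 2012). Let $Z_1,\dots,Z_n$ be i.i.d. symmetric $p\times p$ matrices with $\|Z_t\|_2\le R$. If $Z_t\succeq0$ and $\frac34I\preceq\mathbb EZ_t\preceq I$, the matrix Chernoff bound gives $\frac n2I\preceq\sum_tZ_t\preceq2nI$ except with probability $2pe^{-cn/R}$. If instead $\mathbb EZ_t=0$ and $\mathbb EZ_t^2\preceq vI$, then

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_tZ_t\Big)\le pe^{\theta^2nv}\qquad\text{for }|\theta|\le1/R.\tag{7}$$

**Control by two points** (Talagrand, 1995, Theorem 3.1.1). Let $\mathcal A$ be an event in a product probability space. Except with probability $2^{-m}\mathbb P[\mathcal A]^{-2}$, there are two points of $\mathcal A$ such that the random point differs from both of them in fewer than $m$ coordinates.

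## 4 Optimal Algorithms in Linear Time and Space

In this section, we assume eq.(4). Our estimators are scale equivariant, so we set $\sigma=1$ in the analysis. We arrange $n$ samples as the columns of $X=AY+\Xi$. A singular value decomposition of an $a\times b$ matrix is counted as $\mathcal O(ab\min(a,b))$ operations.

### 4.1 Bounds for the Noise and the Latent Vectors

We begin by showing that mild rescaling removes the outlying eigenvalues of the noise. The proof uses a barrier potential with a higher exponent, as in (Allen-Zhu et al., 2015). Here the exponent serves to bound the second moment of the divisors.

**Lemma 2.** *Let $\tau=C(N+n)$. With probability $1-\delta/16$, there are a set $\mathcal I\subseteq\{1,\dots,n\}$ missing at most $m$ indices and numbers $d_t^*\ge1$, both determined by $\Xi$, such that*

$$\sum_{t=1}^nd_t^{*2}\le17n,\qquad\sum_{t\in\mathcal I}\frac{\xi_t\xi_t^\top}{d_t^*}\preceq\tau I.$$

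*Proof.* Let $u_t=u_0+4t$, with $u_0>0$ chosen below. Starting from $M_0=0$, define

$$G_t=(u_tI-M_{t-1})^{-1},\qquad q_t=\xi_t^\top G_t\xi_t,\qquad M_t=M_{t-1}+\frac{\xi_t\xi_t^\top}{1+2q_t}.$$

Since $q_t/(1+2q_t)<1$, induction gives $M_t\prec u_tI$. By the Sherman-Morrison formula,

$$\Phi_t:=\operatorname{tr}(u_tI-M_t)^{-4}=\operatorname{tr}\Big(G_t+\frac{G_t\xi_t\xi_t^\top G_t}{1+q_t}\Big)^4.$$

Drop the index $t$ and expand the fourth power. A term with $j\ge1$ rank-one factors has trace $(1+q)^{-j}\prod_{i=1}^j\xi^\top G^{1+a_i}\xi$, where $a_i\ge1$ and $\sum_ia_i=4$. For $\xi\ne0$, the number $\xi^\top G^{1+a}\xi/q$ is the $a$-th moment of a probability measure on the spectrum of $G$. It is therefore at most $(\xi^\top G^5\xi/q)^{a/4}$. So each such term is at most $(1+q)^{-j}q^{j-1}\xi^\top G^5\xi\le\xi^\top G^5\xi$. There are 15 such terms, and hence

$$\mathbb E[\Phi_t\mid\xi_1,\dots,\xi_{t-1}]\le\operatorname{tr}G_t^4+15\operatorname{tr}G_t^5\le\Phi_{t-1}.$$

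The last step uses $(s-4)^{-4}\ge s^{-4}+16s^{-5}$ for $s>4$. It follows that $\mathbb E\operatorname{tr}G_t^4\le\Phi_0=N/u_0^4$.

Jensen's inequality gives $q_t^4\le\|\xi_t\|^6\,\xi_t^\top G_t^4\xi_t$. By Cauchy-Schwarz and eq.(5),

$$\mathbb Eq_t^2\le\big(\mathbb E\|\xi_t\|^6\cdot N/u_0^4\big)^{1/2}\le\tfrac14$$

for $u_0=CN$. Thus $\mathbb E(1+2q_t)^2\le4$, and the event $\mathcal A=\{\sum_t(1+2q_t)^2\le8n\}$ has probability at least $\frac12$.

Now apply control by two points. Except with probability $4\cdot2^{-m}\le\delta/16$, all but at most $m$ of the $\xi_t$ coincide with the $t$-th vector of one of two tuples in $\mathcal A$. Let $\mathcal I$ be the set of these indices. For $t\in\mathcal I$, let $d_t^*$ be the value of $1+2q_t$ in a matching tuple, and otherwise let $d_t^*=1$. The claim holds with $\tau=2u_n$. □

Next we construct a right inverse of $Y$ that is spread over many samples.

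**Lemma 3.** *Let $n\ge T/4$. With probability $1-\delta/16$, we have $\frac n2I\preceq YY^\top\preceq CnI$, and there is $H\in\mathbb R^{n\times K}$ with rows $h_t$ such that $YH=I$ and $\sum_t\|h_t\|^4\le CK^2/n^3$.*

*Proof.* By eq.(5), we can choose $R=CK\log(2K)$ so that $w_t=\|y_t\|^21[\|y_t\|^2>R]$ has mean at most $\frac14$ and $2e^{-R/(8\kappa^2K)}\le1/K$. Let $\tilde y_t=y_t1[\|y_t\|^2\le R]$. We use three bounds.

First, $\frac34I\preceq\mathbb E\tilde y_t\tilde y_t^\top\preceq I$. So $\frac n2I\preceq\tilde Y\tilde Y^\top\preceq2nI$ except with probability $2Ke^{-cn/R}$.

Second, $\mathbb Ee^{w_t/(8\kappa^2K)}\le1+2e^{-R/(8\kappa^2K)}\le e^{1/K}$. So $\sum_tw_t\le16\kappa^2n$ except with probability $e^{-n/K}$.

Third, $\|\tilde y_t\|^4/R^2$ lies in $[0,1]$ and has mean at most $CK^2/R^2$. By the scalar Chernoff bound, $\sum_t\|\tilde y_t\|^4\le CnK^2$ except with probability $e^{-nK^2/R^2}$.

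By eq.(4), these probabilities sum to at most $\delta/16$. The first two bounds give the claim about $YY^\top$. Take $H=\tilde Y^\top(\tilde Y\tilde Y^\top)^{-1}$. Then $YH=I$ because $Y\tilde Y^\top=\tilde Y\tilde Y^\top$, and $\|h_t\|\le2\|\tilde y_t\|/n$. □

We combine the two lemmas through an elementary inequality. For any matrix $Z$ with columns $z_t$ and any $d_t>0$,

$$\|ZH\|_F^2\le\Big\|\sum_t\frac{z_tz_t^\top}{d_t}\Big\|_2\ \sum_td_t\|h_t\|^2.\tag{8}$$

**Corollary 4.** *Let $n\ge\lfloor T/2\rfloor$. With probability $1-\delta/8$, the conclusion of Lemma 2 holds and there is $H\in\mathbb R^{n\times K}$ such that:*

*i. $\sum_td_t\|h_t\|^2\le CK/n$ whenever $\sum_td_t^2\le41n$;*

*ii. $\|A-XH\|_F^2\le CK(1+N/n)$;*

*iii. $\|W^{-1/2}V^\top A\|_F^2\le CK(1+N/n)$ whenever $V$ has orthonormal columns, $W\succeq\frac12I$ and $W\succeq\frac1nV^\top XX^\top V$.*

*Proof.* The set $\mathcal I$ is independent of $Y$, and $|\mathcal I|\ge\max(n/2,T/4)$. Apply Lemma 3 to the columns in $\mathcal I$, and pad $H$ with zero rows. Cauchy-Schwarz gives (i). Since $XH-A=\Xi H$, eq.(8) over $\mathcal I$ with the divisors $d_t^*$ gives (ii). For (iii), write $A=XH+(A-XH)$ and use $\|W^{-1/2}V^\top X\|_2^2\le n$, $\|H\|_F^2\le CK/n$ and (ii). □

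### 4.2 Spectral Method for Reweighting the Samples

The divisors $d_t^*$ depend on the unobserved noise. The following procedure finds a substitute from the data alone, without knowing $\tau$ or $\sigma$.

**Definition 5.** *Let $r=4k\le n$. The* reweighted subspace *of $X$ is a matrix $V\in\mathbb R^{N\times r}$ with orthonormal columns, computed as follows. If $\operatorname{rank}X<r$, take any $V$ whose span contains the samples. Otherwise, start from $d_t=1$, write $M=\sum_tx_tx_t^\top/d_t$ for the current divisors, and perform $J=\lceil9n/k\rceil$ rounds of:*

*i. find $B\in\mathbb R^{N\times r}$ with orthonormal columns and $B^\top MB\succeq\frac14\lambda_r(M)I$;*

*ii. compute the leverages $\ell_t=x_t^\top B(B^\top MB)^{-1}B^\top x_t/d_t$;*

*iii. replace each $d_t$ by $\sqrt{d_t^2+\ell_t}$.*

*Return the top $r$ eigenvectors of the final $M$.*

**Lemma 6.** *Suppose that $d_t^*\ge1$, $\sum_td_t^{*2}\le17n$, and $\sum_t(v^\top x_t)^2/d_t^*\le\tau\|v\|^2$ for all $v$ orthogonal to some subspace $\mathcal F$ of dimension at most $k$. Then after the last round, $\sum_td_t^2\le41n$ and $\lambda_r(M)\le16\tau$.*

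*Proof.* The leverages lie in $[0,1]$ and sum to $r$. So the final divisors satisfy $\sum_td_t^2=n+rJ\le41n$.

Suppose that $\lambda_r(M)>16\tau$ at the end. Since $M$ only decreases, $W=B^\top MB\succeq4\tau I$ in every round. Call $t$ *low* in a round if $d_t<d_t^*$ at its start. Let $M'$ be the part of the sum $M$ over the indices that are not low. Their total leverage is the trace of $W^{-1/2}B^\top M'BW^{-1/2}$, whose eigenvalues lie in $[0,1]$.

On the subspace $\{a:Ba\perp\mathcal F\}$, of codimension at most $k$, we have $a^\top B^\top M'Ba\le\tau\|a\|^2\le\frac14a^\top Wa$. So at most $k$ of those eigenvalues exceed $\frac14$, and the trace is at most $k+r/4=2k$. The low indices therefore receive leverage at least $2k$ in each round.

On the other hand, $d_t^2$ starts at 1 and grows by at most 1 per round. So index $t$ receives at most $d_t^{*2}$ in total while it is low. Hence $18n\le2kJ\le17n$, a contradiction. □

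Exact eigenvectors satisfy step (i), but randomized subspace iteration (Halko et al., 2011) is cheaper.

**Lemma 7.** *With probability $1-\delta/16$, a reweighted subspace can be computed in $\mathcal O(Nn^2+n^2\min(N,n)\log(n/\delta))$ time and $\mathcal O(Nn)$ space.*

*Proof.* One singular value decomposition expresses the samples in $\nu=\operatorname{rank}X\le\min(N,n)$ coordinates. In each round, draw a standard Gaussian $G\in\mathbb R^{\nu\times r}$ and let $B$ span the columns of $M^qG$.

Let $G_1$ be the top $r\times r$ block of $G$ in the eigenbasis of $M$, and let $\epsilon=\delta/(32nJ)$. The distance from a column of $G_1$ to the span of the others is the modulus of a standard Gaussian, and $\|G_1^{-1}\|_F^2$ is the sum of the inverse squares of these distances. So except with probability $(r+1)\epsilon\le\delta/(16J)$, we have $s_r(G_1)^2\ge\epsilon^2/r$ and $\|G\|_F^2\le n^2/\epsilon$.

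A vector $v=M^qGa$ has norm at least $\lambda_r(M)^qs_r(G_1)\|a\|$. Its component on eigenvalues below $\lambda_r(M)/2$ has norm at most $(\lambda_r(M)/2)^q\|G\|_F\|a\|$. If $4^q\ge2n^3/\epsilon^3$, this component carries at most half of $\|v\|^2$, and so $v^\top Mv\ge\frac14\lambda_r(M)\|v\|^2$.

Thus $q=\mathcal O(\log(n/\delta))$ suffices. With $M$ applied in factored form, a round costs $\mathcal O(q\nu nr)$, and there are $\mathcal O(n/r)$ rounds. □

### 4.3 The Reweighted Estimator

Take two disjoint batches of $n=\lfloor T/2\rfloor$ samples. Let $V$ be the reweighted subspace of the first batch, let $Q=I-VV^\top$, and let $S'$ be the sample covariance of the second batch. Define

$$\hat\sigma^2=\frac{\operatorname{tr}(QS')}{N-r},\qquad W=V^\top S'V+\hat\sigma^2I,\qquad\widehat\Omega_{\rm rw}=VW^{-1}V^\top+\hat\sigma^{-2}Q.\tag{9}$$

Here and in Section 4.4, the output is arbitrary if the estimated noise level is zero.

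**Theorem 8.** *With probability at least $1-\delta$, $\ \mathcal E(\widehat\Omega_{\rm rw},\Sigma^*)\le Ck(1+N/T)$.*

*Proof.* We first bound the signal missed by $V$. Work on the events of Corollary 4 and Lemma 7 for the first batch. Lemma 6 applies with $\mathcal F$ spanned by the columns of $A$ and the samples outside $\mathcal I$. It gives $\|QMQ\|_2\le16\tau$, which is trivial if $\operatorname{rank}X<r$. By eq.(8) and Corollary 4(i, ii),

$$b:=\|QA\|_F^2\le2\|QXH\|_F^2+2\|A-XH\|_F^2\le CK(1+N/n).\tag{10}$$

In particular $b\le CN$. From now on, we condition on the first batch.

Let $\Sigma_V=V^\top\Sigma^*V$. Since $\det\Sigma_V=\det(I+A^\top VV^\top A)\le\det\Sigma^*$, eq.(1) gives

$$\mathcal E(\widehat\Omega_{\rm rw},\Sigma^*)\le(N-r)\phi(\hat\sigma^{-2})+\frac b{\hat\sigma^2}+\operatorname{tr}(W^{-1}\Sigma_V)+\log\det(\Sigma_V^{-1}W).\tag{11}$$

For the first two terms, expand over the second batch:

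$$(N-r)\hat\sigma^2=\frac1n\sum_t\|Q\xi_t\|^2+\frac1n\sum_t\|QAy_t\|^2+\frac2n\sum_t\xi_t^\top QAy_t.$$

The first average is within $CN\sqrt{m/n}$ of $N-r$ by eq.(6). The second lies in $[0,Cb]$ by Lemma 3. Given $Y$, the summands of the third are independent and centered. They are bounded in modulus by $\|\xi_t\|\|QAy_t\|$, so their sub-Gaussian norms are at most $C\sqrt N\|QAy_t\|$. By Hoeffding's inequality, the third average has modulus at most $C\sqrt{Nbm/n}\le CN\sqrt{m/n}$, except with probability $\delta/16$. As $N-r\ge N/2$,

$$-C\sqrt{m/n}\le\hat\sigma^2-1\le C\sqrt{m/n}+Cb/N.$$

Hence $\frac12\le\hat\sigma^2\le C$ and $\phi(\hat\sigma^{-2})\le C(\hat\sigma^2-1)^2$. The first two terms of eq.(11) total at most $C(Nm/n+b)$.

The third term equals $\operatorname{tr}W^{-1}+\|W^{-1/2}V^\top A\|_F^2$. By Corollary 4(iii) for the second batch, it is at most $2r+CK(1+N/n)$.

For the fourth term, let $Z=\Sigma_V^{-1/2}V^\top S'V\Sigma_V^{-1/2}$. This is the sample covariance of $n$ independent isotropic vectors in $\mathbb R^r$. A $j\times j$ matrix with independent isotropic columns has expected squared determinant $j!$. By the Cauchy-Binet formula, each $j\times j$ principal minor of $Z$ therefore has mean $\binom njj!/n^j\le1$. Summing over principal minors gives $\mathbb E\det(I+Z)\le2^r$. So $\det(I+Z)\le2^{r+m}$ except with probability $\delta/16$. Since $\Sigma_V^{-1/2}W\Sigma_V^{-1/2}\preceq C(I+Z)$, the fourth term is at most $Ck$.

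The failure probabilities total at most $9\delta/16$, and the four bounds add up to the claim. □

### 4.4 Large Sample Sizes

When $T$ exceeds $N\Lambda^2$, we use probabilistic principal component analysis with twice the true number of components. Let $\widehat\Sigma$ be obtained from $S$ by replacing its $N-2K$ smallest eigenvalues with their mean $\hat\sigma^2$, and let $\widehat\Omega_{\rm ml}=\widehat\Sigma^{-1}$. If $\hat\sigma^2>0$, then $\widehat\Sigma$ maximizes the Gaussian likelihood among the covariances $BB^\top+vI$ with $B\in\mathbb R^{N\times2K}$ and $v>0$ (Tipping & Bishop, 1999).

Put $z_t=(y_t,\xi_t)\in\mathbb R^{N+K}$ and $\Delta=\frac1T\sum_tz_tz_t^\top-I$. We control $\Delta$ in the norm $\|\cdot\|_{(K)}$, which yields $\log(N/K)$ where the spectral norm would yield $\log N$.

**Lemma 9.** *If $T\ge16\kappa^2N\Lambda^2$, then with probability $1-\delta/4$,*

$$\|\Delta\|_{(K)}\le\sqrt K\,\epsilon,\qquad|\operatorname{tr}\Delta|\le\sqrt{NK}\,\epsilon,\tag{12}$$

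*where $\epsilon=C\Lambda\sqrt{N/T}$.*

*Proof.* The trace bound follows from eq.(6). Let $p=N+K$ and $R=8\kappa^2p\Lambda$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the centered average of $z_tz_t^\top1[\|z_t\|^2\le R]$.

By eq.(5), $\mathbb E\|\Delta''\|_F^2\le Cp^2e^{-\Lambda}/T\le CNK\delta/T$. So $\|\Delta''\|_F^2\le CNK/T$ except with probability $\delta/16$.

For $\Delta'$, apply eq.(7) with $v=R$ and both signs of $\theta$, where $\theta=\sqrt{\Lambda/(TR)}\le1/R$. Except with probability $\delta/16$, we get $\sum_ie^{\theta Ts_i(\Delta')}\le32pe^\Lambda/\delta$. Since $\Lambda\ge\log64$, this implies

$$s_i(\Delta')\le\frac{3\Lambda+\log(K/i)}{\theta T}\qquad(i\le K).$$

Using $\sum_{i\le K}\log^2(K/i)\le2K$, we obtain $\|\Delta'\|_{(K)}^2\le CK\Lambda R/T\le CKN\Lambda^2/T$. □

The next step is deterministic.

**Lemma 10.** *If $YY^\top\succeq\frac T2I$ and eq.(12) holds for some $\epsilon\le\frac14$, then $\mathcal E(\widehat\Omega_{\rm ml},\Sigma^*)\le CK\epsilon^2$.*

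*Proof.* Let $S_\perp$ be the compression of $S$ to the orthogonal complement of the columns of $A$. Then $S_\perp-I$ is a compression of $\Delta$, and $s_K(\Delta)\le\epsilon$. So fewer than $K$ eigenvalues of $S_\perp$ lie outside $[\frac34,\frac54]$. By interlacing, $\lambda_{2K+1}(S)\le\frac54$ and $\lambda_{N-2K}(S)\ge\frac34$. Thus $\hat\sigma^2\ge\frac34\cdot\frac{N-4K}{N-2K}\ge\frac12$, which gives $I\preceq2\widehat\Sigma$ and $S\preceq\frac52\widehat\Sigma$.

Let $Y^+=Y^\top(YY^\top)^{-1}$ and $F=\Xi Y^+$. The matrix $\Xi Y^\top/T$ is a block of $\Delta$ of rank at most $K$, so $\|F\|_F^2\le4K\epsilon^2$. From $A=XY^+-F$ we get $AA^\top\preceq4S+2FF^\top$, and therefore $\Sigma^*\preceq12\widehat\Sigma+2FF^\top$. Let $(\mu_i,v_i)$ be orthonormal eigenpairs of $\Sigma^{*1/2}\widehat\Omega_{\rm ml}\Sigma^{*1/2}$. The $\mu_i$ are also the eigenvalues of $\widehat\Sigma^{-1/2}\Sigma^*\widehat\Sigma^{-1/2}$, so

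$$\sum_i(\mu_i-12)_+\le2\operatorname{tr}(F^\top\widehat\Omega_{\rm ml}F)\le16K\epsilon^2.\tag{13}$$

The matrix $\Psi=\Sigma^{*-1/2}[A\ \ I]$ has orthonormal rows, and $\Sigma^{*-1/2}S\Sigma^{*-1/2}=I+\Psi\Delta\Psi^\top$. Put $g_i=v_i^\top\Psi\Delta\Psi^\top v_i\ge-1$. Comparing the likelihoods of $\widehat\Sigma$ and $\Sigma^*$ gives

$$\mathcal E:=\sum_i\phi(\mu_i)\le-\sum_i(\mu_i-1)g_i.\tag{14}$$

Since $\widehat\Omega_{\rm ml}-\hat\sigma^{-2}\Omega^*$ has rank at most $3K$, we may order the eigenpairs so that $\mu_i=\hat\sigma^{-2}$ for $i>3K$. Replace the $g_i$ with $i>3K$ by their mean, which preserves eq.(14) and $g_i\ge-1$.

Any $K$ orthonormal vectors $w$ satisfy $\sum(w^\top\Delta w)^2\le\|\Delta\|_{(K)}^2$. So $\sum_{i\le3K}g_i^2\le3K\epsilon^2$. The vectors $\Psi^\top v_i$ with $i>3K$ span a subspace of codimension $4K$, so $|\sum_{i>3K}g_i|\le|\operatorname{tr}\Delta|+4K\epsilon\le5\sqrt{NK}\epsilon$. As $N\ge8K$, these bounds give $\sum_ig_i^2\le43K\epsilon^2$.

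Finally, let $\bar\mu=\min(\mu,12)$. Then $(\bar\mu-1)^2\le24\phi(\mu)$, and for $g\ge-1$ we have $-(\mu-1)g\le|\bar\mu-1||g|+(\mu-12)_+$. By eq.(13), eq.(14) and Cauchy-Schwarz,

$$\mathcal E\le\sqrt{24\,\mathcal E\cdot43K\epsilon^2}+16K\epsilon^2,$$

which implies the claim. □

### 4.5 Optimal Sample Complexity

We can now state the main upper bound. Fix $C_1\ge16\kappa^2$ so that $T\ge C_1N\Lambda^2$ makes $\epsilon\le\frac14$ in Lemma 9.

**Theorem 11.** *Consider any model of Definition 1 with $N\ge8k$, and assume eq.(4). Let $\widehat\Omega=\widehat\Omega_{\rm ml}$ if $T\ge C_1N\Lambda^2$, and $\widehat\Omega=\widehat\Omega_{\rm rw}$ otherwise. With probability at least $1-\delta$,*

$$\mathcal E(\widehat\Omega,\Sigma^*)\le C\Big(K+\log\frac1\delta\Big)\Big(\frac NT+\min\Big\{1,\ \frac NT\log^2\frac N{K\delta}\Big\}\Big).\tag{15}$$

*The estimator is a multiple of the identity plus a matrix of rank at most $4k$. It is computed in this form in $\mathcal O(NT^2+T^2\min(N,T)\log(T/\delta))$ time and $\mathcal O(NT)$ space.*

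*Proof.* If $T\ge C_1N\Lambda^2$, Lemmas 3, 9 and 10 bound the loss by $CKN\Lambda^2/T$. Otherwise $1\le C_1\min\{1,N\Lambda^2/T\}$, and Theorem 8 applies. Computing $\widehat\Omega_{\rm ml}$ takes one singular value decomposition of the data. Computing $\widehat\Omega_{\rm rw}$ takes the procedure of Lemma 7, followed by the norms of the second batch, its projection onto $V$, and one $r\times r$ inversion. □

For fixed $\delta$, the right side of eq.(15) is $\mathcal O(N\sqrt{K/T})$, because $T\ge K$, $\min(1,u)\le\sqrt u$ and $\log u\le\sqrt u$. It is therefore smaller than eq.(3) by a factor at least of order $\sqrt{N\log N/K}$, in every model and for every $T$ satisfying eq.(4).

**Remark 12.** *Fix $\delta$, and let the constants depend on it. For Gaussian data and $T\ge CN$, the standard bound $\|\Delta\|_2\le C\sqrt{N/T}$ (Vershynin, 2012) and eq.(6) give eq.(12) with $\epsilon=C\sqrt{N/T}$. So Lemma 10 and Theorem 8 yield the rate $KN/T$ for all $T$ satisfying eq.(4). In the opposite direction, Theorem 8 remains true if the noise entries merely have bounded sixth moments. Indeed, Lemma 2 uses only $\mathbb E\|\xi\|^6\le CN^3$, and Chebyshev's inequality then controls $\hat\sigma^2$.*

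### 4.6 Sharp Bounds for the Riccati Estimator

The same tools improve eq.(3) for the original estimator, and they explain why Theorem 11 needs a different one.

**Theorem 13.** *Assume eq.(4) and $T\le N/16$.*

*i. In any model of Definition 1, for $\rho=\sigma^4$, with probability at least $1-\delta$,*

$$\mathcal E(\widehat\Omega_\rho,\Sigma^*)\le C\Big(\frac{KN}T+T\log\frac NT\Big).$$

*ii. For Gaussian data, with probability at least $1-e^{-N/32}$, all $\rho>0$ satisfy $\mathcal E(\widehat\Omega_\rho,\Sigma^*)\ge\frac25T\log\frac N{4T}$.*

*Proof.* Let $W=\widehat\Omega_\rho^{-1}$ and $Z=\Sigma^{*-1/2}S\Sigma^{*-1/2}$.

For (i), rescale so that $\sigma=\rho=1$. By eq.(2), $W\succeq I$ and $S\preceq W\preceq S+\Sigma^*$. Corollary 4(iii) with $V=I$ gives $\operatorname{tr}(W^{-1}\Sigma^*)\le N+CKN/T$. The matrix $Z$ has rank at most $T$, and $\operatorname{tr}Z\le\frac1T\sum_t\|z_t\|^2\le CN$ by eq.(6). Hence $\log\det(\Sigma^{*-1}W)\le\log\det(I+Z)\le T\log(1+CN/T)$.

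For (ii), write $Z=GG^\top/T$ with $G\in\mathbb R^{N\times T}$ standard Gaussian. We have $s_T(G)\ge\sqrt N-\sqrt T-t$ except with probability $e^{-t^2/2}$ (Davidson & Szarek, 2001). Taking $t=\sqrt N/4$ gives $\lambda_T(Z)\ge N/(4T)\ge4$. Since $W\succeq S$ for every $\rho$, at least $T$ of the eigenvalues in eq.(1) are at most $4T/N$. It remains to note that $\phi(1/u)\ge\frac25\log u$ for $u\ge4$. □

The lower bound $cKN/T$ in Theorem 15 below holds even for known $\sigma$, so part (i) has the exact worst-case order. For example, when $K$ is fixed and $T=N^{3/4}$, the Riccati loss has order $N^{3/4}\log N$, while Theorem 11 gives $N^{1/4}$.

## 5 Lower Bounds

In this section, we show that both terms of eq.(15), as well as the condition in eq.(4), are needed. All constructions have $\kappa=1$, so they belong to the model for every $\kappa$, and the constants are absolute. Note that a symmetric variable with $\mathbb Ez^{2j}\le(2j-1)!!$ for all $j$ is sub-Gaussian with $\kappa=1$.

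**Lemma 14.** *Let $\Sigma_1,\Sigma_2\succ0$ have a common eigenbasis, with eigenvalues $a_i$ and $b_i$. For every $\Omega\succ0$,*

$$\mathcal E(\Omega,\Sigma_1)+\mathcal E(\Omega,\Sigma_2)\ge\sum_i\log\Big(1+\frac{(a_i-b_i)^2}{4a_ib_i}\Big).$$

*Proof.* The difference between the two sides is $2\mathcal E(\Omega,\frac12(\Sigma_1+\Sigma_2))\ge0$. □

### 5.1 The Cost of the Components and the Noise Level

**Theorem 15.** *If $T\ge k$, then $\mathcal R_\delta(N,K,T)\ge c(K+\log\frac1\delta)N/T$.*

*Proof.* We first prove the bound $cKN/T$, using Gaussian $y,\xi$ and $\sigma=1$. Draw $A$ with independent $\mathcal N(0,a)$ entries, where $a\ge1$. By rotation invariance of $y$, this is almost surely a model of Definition 1.

Let $\Gamma=(YY^\top+a^{-1}I)^{-1}$ and $A_0=XY^\top\Gamma$. Conditionally on $X$, $Y$ and $\widehat\Omega$, the rows of $B=A-A_0$ are independent $\mathcal N(0,\Gamma)$. Put $\Sigma_0=I+A_0A_0^\top$ and $\Sigma_\pm=I+(A_0\pm B)(A_0\pm B)^\top$. Then $\Sigma_+=\Sigma^*$, and the losses $\mathcal E_\pm=\mathcal E(\widehat\Omega,\Sigma_\pm)$ have the same law. Moreover,

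$$\frac{\mathcal E_++\mathcal E_-}2=\mathcal E(\widehat\Omega,\Sigma_0)+\operatorname{tr}(B^\top\widehat\Omega B)-\frac12\log\frac{\det\Sigma_+\det\Sigma_-}{(\det\Sigma_0)^2}.\tag{16}$$

The last term does not involve the estimator, and it tends to zero in probability as $a\to\infty$. Indeed, $B$ is bounded in probability because $\Gamma\preceq(YY^\top)^{-1}$, while $A/\sqrt a$ has a fixed law and full rank.

Suppose that $\operatorname{tr}\widehat\Omega\le N/4$. Take $N-K$ orthonormal vectors $v_i$ orthogonal to the columns of $A_0$. By convexity, $\mathcal E(\widehat\Omega,\Sigma_0)\ge\sum_i\phi(v_i^\top\widehat\Omega v_i)\ge(N-K)\phi(\frac12)\ge cKN/T$.

Suppose instead that $\operatorname{tr}\widehat\Omega>N/4$. Conditionally, $q=\operatorname{tr}(B^\top\widehat\Omega B)$ is a nonnegative Gaussian quadratic form with mean $\bar q=\operatorname{tr}\widehat\Omega\operatorname{tr}\Gamma$. Such forms satisfy $\mathbb Ee^{-sq}\le(1+2s\bar q)^{-1/2}$. Taking $s=150/\bar q$ gives $\mathbb P[q\le\bar q/300]\le\sqrt{e/300}<0.1$. Also, $\operatorname{tr}\Gamma\ge K^2/(\|Y\|_F^2+K)\ge K/(11T)$ with probability at least $0.9$, by Markov's inequality.

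So for large $a$, eq.(16) is at least $cKN/T$ with probability at least $0.7$. By symmetry, $\mathbb P[\mathcal E_+\ge cKN/T]\ge0.35>\delta$, and some fixed $A$ achieves this too.

For the second term, fix $A$ and let $\gamma^2=\log(1/\delta)/(88T)\le\frac1{16}$. Let the noise $\sigma\xi$ be a vector of independent signs multiplied by a common factor. This factor is $\sqrt2$ with probability $\frac12\pm\gamma$ and $1$ otherwise. The two resulting models have $\sigma^2=\frac32\pm\gamma$, and their normalized entries satisfy $\mathbb E\xi_i^{2j}\le2^{j-1}\le(2j-1)!!$.

By Lemma 14, the two losses of any $\Omega$ sum to at least $cN\gamma^2$. The Kullback-Leibler divergence between the two sample laws is at most that between the common factors, which is at most $22T\gamma^2$. By the Bretagnolle-Huber inequality (Tsybakov, 2009), every test errs in one of the models with probability at least $\frac14e^{-22T\gamma^2}=\frac14\delta^{1/4}>\delta$. Hence $\mathcal R_\delta\ge cN\gamma^2$. □

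### 5.2 The Cost of Dependent Noise

We now hide the spikes. A Gaussian part of the noise cancels their effect on typical samples, and rare jumps restore the identity covariance. One logarithm comes from the size of the jumps and the other from the number of candidate directions.

**Theorem 16.** *If $T\ge k$, then $\mathcal R_\delta(N,K,T)\ge cK\min\{1,\frac NT\log^2\frac NK\}$.*

*Proof.* By Theorem 15, we may assume that $N/K$ exceeds a large absolute constant. The function $t^2/4-\log\cosh(t/\sqrt2)$ is positive for $t\neq0$, has order $t^4$ at zero, and has order $t^2$ at infinity. So we can fix $\eta\in(0,1]$ such that

$$\log\cosh(t/\sqrt2)\le t^2/4-\eta\min(t^2,t^4)\qquad\text{for all }t.\tag{17}$$

Let $N'\in(N/2,N]$ be a power of two, and set

$$L=\log\frac{N'}K,\qquad b=\Big\lfloor\sqrt{N'/K}\Big\rfloor,\qquad R=\frac{\eta N'L}2,\qquad\lambda^2=\min\Big\{\frac1{16},\frac{R\log b}{96T}\Big\}.$$

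We may assume $\eta L\ge1$ and $b\ge256$. From a Hadamard matrix of order $N'$ padded with zeros, take orthonormal vectors $f_{ij}\in\mathbb R^N$, for $i\le K$ and $j\le b$. Their entries have modulus at most $1/\sqrt{N'}$. Let $\Pi$ be the projector onto their span. For $\theta\in\{1,\dots,b\}^K$, let $U_\theta$ have columns $f_{i\theta_i}$.

Take three independent random vectors:

- $\omega$ has independent uniform signs as entries;
- $g$ is centered Gaussian with covariance $\frac12I-\frac14\Pi-\lambda U_\theta U_\theta^\top\succeq0$;
- $\zeta$ equals $\sqrt Rf_{ij}$ times a uniform sign with probability $(\frac14+\lambda1[j=\theta_i])/R$, and is zero otherwise.

Here $\mathbb P[\zeta\ne0]\le Kb/(2R)\le e^{-L/2}$. The covariance of $\zeta$ is $\frac14\Pi+\lambda U_\theta U_\theta^\top$, so $\xi=\omega/\sqrt2+g+\zeta$ has identity covariance.

We check that $\kappa=1$. Every entry satisfies $\zeta_n^2\le\eta L/2$, so $\mathbb Ee^{\zeta_n^2/\eta}\le2$ and $\mathbb E\zeta_n^{2j}\le j!\eta^j$. Let $v=\mathbb E\zeta_n^2$ and $u=\eta t^2/2$. By symmetry and $(2j)!\ge2^j(j!)^2$,

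$$\mathbb Ee^{t\zeta_n}\le1+\frac{vt^2}2+\sum_{j\ge2}\frac{u^j}{j!}\le e^{vt^2/2}(e^u-u)\le\exp\Big(\frac{vt^2}2+\min(u,u^2)\Big).$$

Since $v+\mathbb Eg_n^2=\frac12$, eq.(17) gives $\mathbb Ee^{t\xi_n}\le e^{t^2/2}$.

Let $x=\sqrt\lambda U_\theta y+\xi$ with $y$ standard Gaussian, and draw $\theta$ uniformly. The Gaussian vector $\sqrt\lambda U_\theta y+g$ has covariance $\frac12I-\frac14\Pi$ for every $\theta$. So the law of $x$ depends on $\theta$ only through the law of $\zeta$. The $\chi^2$-divergence of the latter from its version with $\lambda=0$ is at most

$$\frac{4K\lambda^2}R+\frac{2K^2\lambda^2}{R^2}\le\frac{6K\lambda^2}R.$$

Hence the mutual information between $\theta$ and the $T$ samples is at most $6TK\lambda^2/R\le\frac K{16}\log b$.

If $\theta$ and $\theta'$ differ in $d$ positions, Lemma 14 shows that their two losses sum to at least $2d\log(1+\lambda^2/5)\ge d\lambda^2/3$. So for any fixed $\Omega$, the $\theta$ with loss below $K\lambda^2/12$ lie in a Hamming ball of radius $K/2$. Their prior mass is at most $2^Kb^{-K/2}\le b^{-K/4}$. By Fano's inequality,

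$$\mathbb P\Big[\mathcal E(\widehat\Omega,\Sigma^*)<\frac{K\lambda^2}{12}\Big]\le\frac{\frac K{16}\log b+\log2}{\frac K4\log b}\le\frac34.$$

Thus $\mathcal R_\delta\ge K\lambda^2/12$, and $R\log b\ge cN\log^2(N/K)$ completes the proof. □

### 5.3 The Cost of Dependent Latent Entries

**Theorem 17.** *If $1\le T\le cK\log^2K$, then $\mathcal R_\delta(N,K,T)=\infty$.*

*Proof.* By taking $c$ small, we may assume that $K$ is large. Let $K'\in(K/2,K]$ be a power of two, $L=\frac12\log K'$ and $b=\lfloor\sqrt{K'}\rfloor$. Let $f_1,\dots,f_{K'}$ be a normalized Hadamard basis of the first $K'$ coordinates of $\mathbb R^K$, and let $f_j=e_j$ for $K'<j\le K$.

Set $p_j=1/(K'L)$ for $j\le b$, and divide the remaining probability equally among $b<j\le K'$. With probability $p_j$, let the first $K'$ coordinates of $y$ equal $f_j/\sqrt{p_j}$ times a uniform sign. Let the other coordinates be independent signs. Then $y$ is centered with identity covariance. Each of its first $K'$ entries has square at most 1, except on an event of probability at most $e^{-L}$, where the square is $L$. So for $j\ge2$,

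$$\mathbb Ey_n^{2j}\le1+L^{j-1}\cdot\frac b{K'}\le1+L^{j-1}e^{-L}\le1+(j-1)!\le(2j-1)!!.$$

Suppose that $T\le K'L^2/4$. Each index $j\le b$ is absent from the sample with probability $(1-p_j)^T\ge K'^{-1/4}$. These events are pairwise negatively correlated, and their expected number is at least 4 for large $K$. By Chebyshev's inequality, some $j\le b$ is absent with probability at least $\frac34$.

Take Gaussian noise, $\sigma=1$ and $D=\lambda I$. For $j\le b$, let $Uf_j$ be $e_j$ or $e_{K+j}$ according to independent fair coins. For $j>b$, let $Uf_j=e_j$. The data do not depend on the coin of the first absent index. Condition on all the other randomness. By Lemma 14, one value of this coin gives loss at least $\log(1+\lambda^2/(4+4\lambda))$. So the loss reaches this level with probability at least $\frac38$, and $\lambda$ is arbitrary. □

Combining Theorems 11, 15, 16 and 17 gives the minimax rate.

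**Corollary 18.** *Fix $\kappa\ge1$ and $\delta\le\frac18$, and let $N\ge8k$. With constants depending only on $\kappa$ and $\delta$,*

$$\mathcal R_\delta(N,K,T)\asymp\frac{KN}T+K\min\Big\{1,\ \frac NT\log^2\frac NK\Big\}\qquad\text{for }T\ge CK\log^2(2K),$$

*and $\mathcal R_\delta(N,K,T)=\infty$ for $1\le T\le cK\log^2K$. In particular, for $\varepsilon$ below a small constant, the sample size that is necessary and sufficient for loss $\varepsilon$ has order $KN\log^2(N/K)/\varepsilon$.*

*Moreover, under eq.(4) and $T\le N$, we have $\mathcal R_\delta(N,K,T)\asymp(K+\log\frac1\delta)N/T$ with constants depending only on $\kappa$.*

The rate thus has three phases. It decreases as $KN/T$ until $T$ reaches $N$, stays at order $K$ until $T$ reaches $N\log^2(N/K)$, and then decreases as $KN\log^2(N/K)/T$.

## 6 Concluding Remarks

Several questions remain open. We have shown that the dependence on $\delta$ is optimal only for $T\le N$. Our estimator takes $K$ as an input, and it would be useful to select it from the data at no cost in the rate. The running time is $\mathcal O(NT^2)$ when $N\ge T\log(T/\delta)$ and at most a logarithmic factor larger otherwise, and we do not know whether this factor can be removed. Finally, Theorem 16 suggests that for large $T$ the rate depends on the precise tails of the noise entries, which invites a similar analysis under polynomial moment assumptions.
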